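# Local Total Variation Classes on Grids: Minimax Theory and Trend Filtering for Every Stencil

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for denoising a signal on a $d$-dimensional grid with $n$ nodes penalize the $\ell_1$ norm of a few filters applied across the grid. Their minimax theory has been developed one penalty at a time. We treat all such penalties together. Fix any finite set of stencils, possibly involving latent fields as in total generalized variation, and apply each stencil wherever it fits. We prove that the resulting trend filtering estimator is minimax optimal over every ball of its penalty, up to a factor $(\log n)^{3d-1}$ and a parametric term. We also determine the minimax rate. It is always a piecewise power law with rational exponents, given by a formula involving the stencils' responses at complex frequencies. Real frequencies do not suffice: two penalties with comparable real frequency responses and null spaces of bounded dimension can have different minimax exponents.

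## 1 Introduction

Let $Z=\{0,\dots,N-1\}^d$ be a grid with $n=N^d$ nodes, on which we observe

$$y(x)\sim N(\theta_0(x),\sigma^2),\quad\text{independently for }x\in Z. \tag{1}$$

A seminorm $J$ that measures roughness defines an estimator and a smoothness class,

$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^Z}\ \tfrac12\|y-\theta\|_2^2+\lambda J(\theta),\qquad \mathcal T_J(C)=\{\theta:J(\theta)\le C\}. \tag{2}$$

We study penalties that add up the absolute values of local, translation-invariant linear measurements of $\theta$. For every such penalty we find the minimax rate over $\mathcal T_J(C)$ and show that $\hat\theta$ attains it, up to log factors.

**Motivation.** When $d\ge2$, there are many candidates for a higher-order total variation (TV). Sadhanala, Wang, Sharpnack and Tibshirani [21] compared two of them. Graph trend filtering (GTF) uses powers of the Laplacian, and Kronecker trend filtering (KTF) uses differences along the axes. The two operators have different null spaces and boundary behavior, yet each estimator turned out to be optimal over its own class.

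This raises the question of whether optimality depends on the choice of penalty at all. Convexity alone does not guarantee it, since least squares over a convex set can miss the minimax rate by a power of $n$ [6, 16]. The analysis in [21] also does not extend readily. It needs the singular vectors of the penalty operator to be incoherent, and for KTF this is checked by separating variables. A general stencil does not separate, and its singular vectors can concentrate in boundary layers whose thickness lies anywhere between $1$ and $N$.

**Related work.** The univariate theory is in [8, 18, 23]. For TV denoising on grids, upper and lower bounds were given in [15] and [22]. GTF and the incoherence method come from [24]. The results of [21] for $d=2$ were extended to all orders and dimensions, for both GTF and KTF, by Sadhanala, Wang, Hu and Tibshirani [20], which is the closest earlier work. Penalties of Hardy–Krause and Vitali type, which also have product structure, are analyzed in [13, 19]. Imaging uses many further penalties, including Hessian norms [17], infimal convolutions [5] and total generalized variation [4]. Quadratic penalties built from differential operators are studied in [9, 10].

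Our proofs borrow several ideas. Splitting the noise into a small part and a part dominated by the penalty follows [7, 24]. Describing a constant-coefficient system through its complex zeros goes back to Ehrenpreis [11]. We also use the integral formulas of Berndtsson and Andersson [2, 3], division by initial monomials [12, 14], and the polyhedral structure of logarithmic images of semialgebraic sets [1].

**Summary of contributions.**

- For every local penalty and every radius $C$, the suitably tuned estimator (2) satisfies
$$\sup_{\theta_0\in\mathcal T_J(C)}\mathbb E\,\mathrm{MSE}(\hat\theta,\theta_0)\lesssim(\log n)^{3d-1}\big(R(\mathcal T_J(C))+\sigma^2/n\big),$$
where $R$ is the minimax risk (Theorem 3). We assume no ellipticity, product structure or incoherence, and nothing about the null space.
- We give a formula for the minimax rate and prove that it is a piecewise power law in $n$ and $C$ with rational exponents (Theorems 1 and 2).
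- We evaluate the formula for every single-stencil penalty, and for an example whose rate is set by a boundary layer (Corollaries 1 and 2).

**Notation.** We write $\mathrm{MSE}(\hat\theta,\theta_0)=\|\hat\theta-\theta_0\|_2^2/n$ and $R(\mathcal K)=\inf_{\hat\theta}\sup_{\theta_0\in\mathcal K}\mathbb E\,\mathrm{MSE}(\hat\theta,\theta_0)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and the penalty, and $N$ is larger than such a constant. The symbols $\lessapprox$ and $\approx$ also hide powers of $\log n$.

Let $\Pi_L$ be the complex polynomials in $z=(z_1,\dots,z_d)$ of degree at most $L$ in each variable. We identify an array $f$ with the polynomial $\sum_xf(x)z^x$. The norms $\|f\|_p$ and the bilinear pairing $\langle f,g\rangle$ refer to coefficients. The torus $\mathbb T^d=\{w:|w_i|=1\}$ carries its uniform probability measure, written $|\cdot|$ or $dw$, and $\|f\|_{\mathbb T}=\sup_{\mathbb T^d}|f|$. Products of vectors such as $rw$ are coordinatewise.

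## 2 Local trend filtering methods

**Local penalties.** Fix integers $b,q\ge0$ and $m\ge1$. For $j\le m$ and $a\in\{0,\dots,b\}^d$, fix coefficients $p_{j,a}\in\mathbb R$ and $p'_{j,a}\in\mathbb R^q$ that do not depend on $N$. Define

$$J_0(\theta)=\min_{\xi:Z\to\mathbb R^q}\ \sum_{j=1}^m\ \sum_{x\in\{0,\dots,N-1-b\}^d}\Big|\sum_a p_{j,a}\theta(x+a)+p'_{j,a}\cdot\xi(x+a)\Big|. \tag{3}$$

When $q=0$ there is no latent field $\xi$. A *local penalty* is a family of seminorms $J$, one for each $N$, with $J\asymp J_0$ for some $J_0$ of this form.

Any seminorm on a finite-dimensional space is equivalent to the $\ell_1$ norm of finitely many linear forms. Summing any fixed seminorm over all patches therefore gives a local penalty. Stencils of different sizes are handled by listing all their translates within a common patch, which repeats each term a bounded number of times.

Examples include KTF, isotropic TV, Hessian norms, directional and Vitali variations, and the $\ell_1$ residual of any system of constant-coefficient difference equations. Latent fields add infimal convolutions and total generalized variation, with fixed weights. In each case, stencils that overhang the boundary are dropped, as they are in KTF.

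**Symbols.** Put $P_j(z)=\sum_ap_{j,a}z^a$, $P_j'(z)=\sum_ap'_{j,a}z^a$ and $|P|=\max_j|P_j|$. For $Q\in\mathbb C[z]^m$ write $P\cdot Q=\sum_jP_jQ_j$, and define

$$\mathcal M=\Big\{Q\in\mathbb C[z]^m:\sum_jQ_jP_j'=0\Big\}.$$

This space is closed under multiplication by polynomials, and equals $\mathbb C[z]^m$ when $q=0$. Call $u$ *feasible* if it is real and lies in $\mathcal M\cap\Pi_{N-1-b}^m$. Linear programming duality gives

$$J_0(\theta)=\max\{\langle\theta,P\cdot u\rangle:u\text{ feasible},\ \|u\|_\infty\le1\}. \tag{4}$$

For $I\subseteq\{1,\dots,d\}$, let $z^{[I]}$ be $z$ with its coordinates in $I$ inverted. The *reflection* of $f$ in $\Pi_L$ is $f^{[I]}(z)=f(z^{[I]})\prod_{i\in I}z_i^L$. Reversing the grid in the directions $I$ reflects the symbols in $\Pi_b$. A superscript $[I]$ will mark objects defined from the reflected penalty.

**Strength at a complex frequency.** For $\zeta\in\mathbb C^d$ and $\delta\in(0,1]^d$, define

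$$\|f\|_{\zeta,\delta}=\sum_\alpha\frac{|\partial^\alpha f(\zeta)|}{\alpha!}(\delta/2)^\alpha,\qquad\|Q\|_{\zeta,\delta}=\sum_j\|Q_j\|_{\zeta,\delta}.$$

This norm is submultiplicative, and it bounds $|f|$ on the polydisc with center $\zeta$ and radii $\delta/2$. The next lemma replaces an approximate local inverse of the symbols by a certificate of bounded degree, uniformly as $\tau\to0$. All proofs are in the supplement.

**Lemma 1.** *There are constants $D,B$ such that the following holds for all $\zeta,\delta$ and $\tau>0$. If $\|1-P\cdot Q\|_{\zeta,\delta}+\tau\|Q\|_{\zeta,\delta}<1$ for some $Q\in\mathcal M$, then there is a $Q\in\mathcal M$ of total degree at most $D$ with*

$$(P\cdot Q)(\zeta)=1,\qquad\|P\cdot Q\|_{\zeta,\delta}+\tau\|Q\|_{\zeta,\delta}\le B. \tag{5}$$

Fix $D$ and $B\ge(b+1)^d+2^b+1$ that work for all reflections. The *strength* $s(\zeta,\delta)$ is the supremum of those $\tau>0$ for which (5) has a solution $Q\in\mathcal M$ of total degree at most $D$. It is $0$ if there are none. The strength is semialgebraic by the Tarski–Seidenberg theorem, and it is nonincreasing in $\delta$.

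If (5) holds and $|\zeta'_i-\zeta_i|\le\delta_i/(4B)$ for all $i$, then $|(P\cdot Q)(\zeta')|\ge1/2$. Hence

$$s(\zeta,\delta)\le2B|P(\zeta')|\quad\text{for all such }\zeta'. \tag{6}$$

In the other direction, taking $Q$ constant shows that

$$s(\zeta,\delta)\ge|P_j(\zeta)|\quad\text{if }q=0\text{ and }\|P_j\|_{\zeta,\delta}\le(B-1)|P_j(\zeta)|. \tag{7}$$

**The rate functional.** For $\zeta$ in the closed unit polydisc and $r\in[0,1]^d$, set

$$\delta_N(\zeta)_i=\max\{1/N,\,1-|\zeta_i|\},\qquad v(\delta)=\prod_i\delta_i^{-1},\qquad E(r,\delta,\tau)=\{w\in\mathbb T^d:s(rw,\delta)<\tau\}.$$

Define

$$\Psi_N(C)=1\vee\sup_{I,\,r,\,\tau>0}\min\Big\{v\rho,\ \frac{C\sqrt\rho}{\tau}\Big\},\quad\text{where } v=v(\delta_N(r)),\ \ \rho=|E^{[I]}(r,\delta_N(r),\tau)|. \tag{8}$$

To interpret (8), note that a damped wave $x\mapsto(rw)^x$ lives on a corner box with about $v$ nodes. Roughly $v\rho$ independent waves on this box have strength below $\tau$. A random superposition of them at unit noise level has penalty about $\tau v\sqrt\rho$. The minimum in (8) is the number of waves times the fraction of this cost that the budget $C$ covers.

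## 3 Upper bounds on estimation error

**Theorem 1.** *Let $J$ be a local penalty, let $C>0$, and write $\Psi=\Psi_N(C/\sigma)$. There is a constant $A$ such that, for all $\lambda\ge A\sigma^2(\log n)^{d+1}\Psi/C$,*

$$\sup_{\theta_0\in\mathcal T_J(C)}\mathbb E\,\mathrm{MSE}(\hat\theta,\theta_0)\lesssim\frac{\sigma^2(\log n)^{2d}\Psi+\lambda C}{n}.$$

By (4), it is enough to write the noise as $P\cdot u+e$, with $u$ feasible and small in $\ell_\infty$, and $e$ small in $\ell_2$. This is polynomial division with a remainder, subject to bounds on degrees and coefficients. We cover the complex frequencies by cells and use (5) on the cells where the penalty is strong. An integral formula then joins these local certificates into an exact identity. No singular vectors are needed.

## 4 Lower bounds on estimation error

**Gaussian priors on boundary layers.** Given a constant $A\ge1$, call $(r,\delta)\in[0,1]^d\times(0,1]^d$ *admissible* if

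$$\max\{1/N,\,1-r_i\}\le\delta_i\le1-r_i+A/N\quad\text{for all }i. \tag{9}$$

For instance, $(r,\delta_N(r))$ is admissible. Constants in statements about admissible pairs may depend on $A$.

**Lemma 2.** *Let $\sigma=1$, let $(r,\delta)$ be admissible, and put $v=v(\delta)$ and $\rho=|E^{[I]}(r,\delta,\tau)|$. Then*

$$nR(\mathcal T_J(C))\gtrsim\min\Big\{v\rho,\ \frac{C^2}{\tau^2v}\Big\}.$$

This plays the role of the ellipsoid embedding in [21]. It does not match (8) term by term, because it decreases quadratically with $C$ while (8) decreases linearly.

We close the gap by a change of scale. The configurations of layer thickness, strength and frequency widths that actually occur form a semialgebraic set. Up to constants, such a set is closed under raising all coordinates to a common power. A suitable power turns a configuration that is too expensive into one that costs exactly $C$ and yields at least as much risk per unit cost.

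**Minimax rates for all local classes.**

**Theorem 2.** *For every local penalty there is a nondecreasing, 1-Lipschitz, piecewise linear function $\kappa:\mathbb R\to[0,1]$, with finitely many pieces and rational coefficients, such that for all $t\in\mathbb R$ and $C=\sigma n^t$,*

$$\frac{\Psi_N(C/\sigma)}{(\log n)^{d-1}}\lesssim n^{\kappa(t)}\lesssim1+\frac n{\sigma^2}R(\mathcal T_J(C)).$$

Substituting the first inequality into Theorem 1 gives our main result.

**Theorem 3.** *Let $J$ be any local penalty in any dimension $d$. Let $C=\sigma n^t$ and $\lambda=A\sigma(\log n)^{2d}n^{\kappa(t)-t}$, with $A$ a sufficiently large constant. Then, uniformly in $t\in\mathbb R$,*

$$\sigma^2n^{\kappa(t)-1}\lesssim R(\mathcal T_J(C))+\frac{\sigma^2}n,\qquad\sup_{\theta_0\in\mathcal T_J(C)}\mathbb E\,\mathrm{MSE}(\hat\theta,\theta_0)\lesssim\sigma^2n^{\kappa(t)-1}(\log n)^{3d-1}.$$

*Moreover, $n^{\kappa(t)}\approx\Psi_N(n^t)$.*

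**Remark 1.** The term $\sigma^2/n$ can be omitted if $J$ vanishes on a nonzero signal, or if $C\ge\sigma$. In both cases the class contains a segment of length of order $\sigma$.

**Explicit rates.** Suppose $q=0$ and $P\ne0$, and let $V(\tau)=|\{w\in\mathbb T^d:|P(w)|<\tau\}|$. If $P$ has a zero on the torus, then $V(\tau)\asymp\tau^\gamma\log^\ell(1/\tau)$ as $\tau\to0$, for a rational $\gamma>0$ and an integer $\ell\ge0$ [25, Chapter 7]. The number $\gamma$ is the real log canonical threshold of $|P|$. If there is no zero, set $\gamma=\infty$. Let $\beta=2\gamma/(\gamma+2)$ if $\gamma<2$, and $\beta=1$ otherwise.

**Corollary 1.** *For $q=0$, $P\neq0$, $\sigma=1$ and $C\le n$,*

$$(C/n)^\beta+1/n\ \lessapprox\ R(\mathcal T_J(C))+1/n\ \lessapprox\ (C/n)^\beta+n^{-1/d}.$$

*The right side is the rate whenever the symbols have a nonconstant common factor, in particular for every single nonconstant symbol. The left side is the rate for KTF.*

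**Remark 2.** KTF of order $k$ has $\gamma=d/(k+1)$. We thus recover the exponents of [20, 21], including the transition at $d=2(k+1)$. Those papers have sharper log factors.

**Remark 3.** It is shown in [21] that the boundary rows of GTF prevent its class from containing the Hölder class. Deleting these rows gives a local penalty, again with $\gamma=d/(k+1)$. For $k\ge1$ its symbols share the Laplacian as a factor. At the canonical radius $C\asymp n^{1-(k+1)/d}$, its rate for $d\ge2$ is therefore $n^{-1/d}$, no better than that of ordinary TV.

Rates strictly between the two sides of Corollary 1 also occur.

**Corollary 2.** *Let $d=2$, $\sigma=1$, $C\le n$ and $p\ge3$. Let $J$ be the $\ell_1$ norm of the five-point Laplacian at interior nodes, plus the $\ell_1$ norm of the $p$th differences along both axes. Then*

$$R(\mathcal T_J(C))\approx\frac1n+\Big(\frac Cn\Big)^{2/3}+\frac1{\sqrt n}\Big(\frac C{\sqrt n}\Big)^{1/p}.$$

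**Remark 4.** Compare this penalty for $p=4$ with KTF of order $k=1$. Both have null spaces of bounded dimension, and both have $|P(w)|\asymp|w_1-1|^2+|w_2-1|^2$ on the torus. At $C=1$, their rates are $n^{-5/8}$ and $n^{-2/3}$, respectively. The difference comes from harmonic waves that decay away from the boundary, which correspond to complex zeros of the Laplacian symbol.

## 5 Discussion

The optimality that [21] established for KTF holds for every local penalty. The choice of stencils determines the class and its rate, and penalized least squares always attains that rate up to log factors.

The lower bound uses two features of (3): the coefficients do not depend on $N$, and no special rows are added at the boundary. We make no claim about weights that vary with $N$, or about periodic, reflecting or zero-padded boundaries. The power $3d-1$ is not optimized, and the tuning parameter depends on $C$. Finally, $D$ and $B$ come from a compactness argument. Effective bounds on them would be a step toward computing $\kappa$ automatically from the stencils.

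---

# Supplement

Rescaling lets us take $\sigma=1$ throughout. We abbreviate $R=R(\mathcal T_J(C))$.

## A.1 Proof of Lemma 1

Suppose the lemma is false. For each $\nu\in\mathbb N$, choose $(\zeta,\delta,\tau)$ for which the hypothesis holds and the conclusion fails with $D=B=\nu$. Substitute $z=\zeta+\delta w/2$, so that the local norm becomes the $\ell_1$ norm of the coefficients in $w$. In these variables, let

$$K^\nu_\ell=\{(P\cdot Q,\tau Q):Q\in\mathcal M,\ \deg Q\le\ell\}\subset\mathbb C[w]^{1+m},$$

where $\deg$ is total degree. Its elements have degree at most $\ell+bd$, and its dimension does not depend on $\nu$. With $\mathbf 1=(1,0,\dots,0)$, the hypothesis says that for each $\nu$, some $K_\ell^\nu$ is at $\ell_1$ distance less than $1$ from $\mathbf 1$.

Grassmannians are compact, so along a subsequence $K_\ell^\nu\to K_\ell$ for every $\ell$, with $\dim K_\ell=\dim K^\nu_\ell$. The limits satisfy $K_\ell\subset K_{\ell+1}$ and $w_iK_\ell\subset K_{\ell+1}$.

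No element of any $K_\ell$ has a nonzero coefficient on $\mathbf 1$. Otherwise we could approximate it from $K_\ell^\nu$ and normalize. This would give (5) with $D=\ell$ and a fixed $B$ for all large $\nu$, contrary to our choice.

Index monomials by $(j,\alpha)$, where $j\in\{0,\dots,m\}$ is the component, and order them lexicographically. The *initial monomial* of a nonzero tuple is the least one appearing in it. Let $F_\ell$ be the span of the initial monomials of elements of $K_\ell$. Then $\dim F_\ell=\dim K_\ell$, and $\mathbf 1$ is not one of these monomials.

For each $j$, the set of vectors $(\alpha,\ell+bd-|\alpha|)$ with $(j,\alpha)$ initial in $K_\ell$ is closed under adding $\mathbb N^{d+1}$. By Dickson's lemma it has finitely many minimal elements. So there are finitely many $f_k\in K_{\ell_k}$, with initial monomials $\mu_k$ of coefficient $1$, such that every monomial of every $F_\ell$ equals some $w^\alpha\mu_k$ with $|\alpha|\le\ell-\ell_k$.

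Let $G$ be an integer larger than $m$ and all exponents in the $f_k$. Give the monomial $(j,\alpha)$ the weight $\epsilon^{G^dj+G^{d-1}\alpha_1+\dots+\alpha_d}$, and let $\|\cdot\|_*$ be the weighted $\ell_1$ norm. For small enough $\epsilon\in(0,1)$, we have $\|f_k-\mu_k\|_*\le\|\mu_k\|_*/4$ for all $k$. Fix $\nu$ so large that there are $f_k^\nu\in K^\nu_{\ell_k}$ with $\|f^\nu_k-\mu_k\|_*\le\|\mu_k\|_*/2$ for all $k$.

Now let $\ell$ be arbitrary. Choose one representation $w^\alpha\mu_k$ for each monomial of $F_\ell$, and send it to $w^\alpha f_k^\nu$. This defines a linear map $T:F_\ell\to K_\ell^\nu$ with $\|Tf-f\|_*\le\|f\|_*/2$. It is injective, and hence onto because the dimensions agree. For all $f\in F_\ell$,

$$\|\mathbf 1-Tf\|_1\ge\|\mathbf 1-Tf\|_*\ge\|\mathbf 1-f\|_*-\tfrac12\|f\|_*=1+\tfrac12\|f\|_*\ge1.$$

This contradicts the hypothesis for $\nu$. $\square$

## A.2 Proof of Theorem 1

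Put $L=\lfloor N/(2d+4)\rfloor$ and $\eta=1/(16B)$, and let $U$ be the closed unit polydisc. We use Lemmas A.1 and A.2, which are proved in the next section.

**Cells and layers.** In one variable, $\delta_N$ is 1-Lipschitz on the closed unit disc. Choose a maximal subset $\mathcal A$ of that disc such that the discs with centers $a\in\mathcal A$ and radii $\eta\delta_N(a)/10$ are disjoint. The discs with radii $\eta\delta_N(a)/2$ then cover the closed unit disc, and those with radii $\eta\delta_N(a)$ have bounded overlap.

A *cell* is a pair $c=(I,a)$ with $a\in\mathcal A^d$. Let $D_c$ be the polydisc with center $a$ and radii $\eta\delta_N(a)$. For every $\zeta\in D_c\cap U$,

$$D_c\subset\{z:|z_i-\zeta_i|\le\delta_N(\zeta)_i/(4B)\text{ for all }i\}. \tag{A.1}$$

Group the cells into $O((\log n)^d)$ *layers*, according to $I$ and the dyadic ranges of the coordinates of $\delta_N(a)$. Within a layer, $\delta_N(a)\asymp\delta$ for a fixed $\delta$, and we write $v=v(\delta)$.

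The sets $D_c\cap U$ in a layer have volume $\asymp v^{-2}$ and bounded overlap. They lie in the rotation-invariant set $\{\zeta\in U:\delta_N(\zeta)\asymp\delta\}$, which has volume $O(1/v)$. So for measurable $F\ge0$,

$$\sum_{c\in\text{layer}}\inf_{D_c\cap U}F\lesssim v\sup_{r:\,\delta_N(r)\asymp\delta}\int_{\mathbb T^d}F(rw)\,dw. \tag{A.2}$$

In particular, a layer has $O(v)=O(n)$ cells.

**Weak and strong cells.** Let $s_c=\sup_{\zeta\in D_c\cap U}s^{[I]}(\zeta,\delta_N(\zeta))$, which is finite by (6). Order these values within a layer as $s_{(1)}\le s_{(2)}\le\cdots$.

For $\tau>s_{(k)}$, apply (A.2) to the indicator that the strength is below $\tau$. This gives an $r$ with $v(\delta_N(r))\asymp v$ and $\rho\gtrsim k/v$ in (8). Hence, for a constant $A_1$,

$$\min\{k,\ C\sqrt{k/v}/\tau\}\le A_1\Psi.$$

Call the $k$th cell *weak* if $k\le A_1\Psi$, and *strong* otherwise. For a strong cell, letting $\tau\downarrow s_{(k)}$ shows that $s_{(k)}>0$ and $1/(vs_{(k)}^2)\le(A_1\Psi/C)^2/k$. In each layer, therefore,

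$$\#\{\text{weak cells}\}\lesssim\Psi,\qquad\sum_{c\text{ strong}}\frac1{vs_c^2}\lesssim\frac{\Psi^2}{C^2}\log n. \tag{A.3}$$

**Localized certificates.** For a strong cell, choose $\zeta_c\in D_c\cap U$ and $Q_c\in\mathcal M^{[I]}$ of total degree at most $D$ satisfying (5) for the reflected penalty at $(\zeta_c,\delta_N(\zeta_c))$, with $\tau=s_c/2$. Put $h_c=P^{[I]}\cdot Q_c$. For a weak cell, put $h_c=1$. In both cases $|h_c|\ge1/2$ on $D_c$, by (A.1).

Let $M=D+b+2$, let $\hat a_i=a_i/|a_i|$ (or $1$ if $a_i=0$), and let $\ell_i=\lceil c_0/\delta_N(a)_i\rceil$ for a small constant $c_0$. Define

$$k_c(z)=\prod_i\Big(\frac1{\ell_i}\sum_{x=0}^{\ell_i-1}(z_i/\hat a_i)^x\Big)^M,\qquad\phi_c(z)=\prod_i\Big(1+\frac{|z_i-a_i|}{\delta_i}\Big)^{-2}.$$

The degree of $k_c$ in each variable is at most $Mc_0N\le L-D-b$. On $D_c$, each term $(z_i/\hat a_i)^x$ is within $\exp(2c_0)-1\le1/2$ of $1$, so $|k_c|\gtrsim1$ there. On the torus, summing the geometric series gives $|k_c|\lesssim\phi_c^{M/2}$.

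For $f\in\Pi_{D+b}$, Taylor expansion at $\zeta_c$ gives $|f|\lesssim\|f\|_{\zeta_c,\delta_N(\zeta_c)}\phi_c^{-(D+b)/2}$. Thus, on the torus,

$$|h_ck_c|\lesssim\phi_c,\qquad\text{and}\qquad|Q_{c,j}k_c|\lesssim\phi_c/s_c\ \text{ for strong }c. \tag{A.4}$$

Also $\int_{\mathbb T^d}\phi_c\lesssim1/v$. Within a layer, the possible values of $a_i$ are separated by a multiple of $\delta_i$ and lie within $O(\delta_i)$ of the circle. Hence $\sum_{c\in\text{layer}}\phi_c\lesssim1$.

Let $H_c$ be the $I$-reflection of $h_ck_c$ in $\Pi_L$. For strong $c$, let $\tilde Q_c$ be the $I$-reflection of $Q_ck_c$ in $\Pi_{L-b}$. Then $\tilde Q_c\in\mathcal M$ and $H_c=P\cdot\tilde Q_c$.

**Dividing the noise.** The $H_c$ satisfy the hypotheses of Lemma A.2. That lemma writes every $g\in\Pi_L$ as $g=P\cdot u+e$, with

$$u=\sum_{c\text{ strong}}\tilde Q_c\,T_cg,\qquad e=\sum_{c\text{ weak}}H_c\,T_cg,\qquad\|T_cg\|_{\mathbb T}\lesssim G_c:=\sup_{D_c}|g^{[I]}|.$$

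Here $u\in\mathcal M\cap\Pi^m_{(d+1)L-b}$ and $e\in\Pi_{(d+1)L}$, and both are linear in $g$.

By (A.1), $G_c\le\|g^{[I]}\|_{\zeta,\delta_N(\zeta)}$ for every $\zeta\in D_c\cap U$. So (A.2) and Lemma A.1(b) give $\sum_{c\in\text{layer}}G_c^2\lesssim v\|g\|_2^2$. A coefficient of a polynomial is bounded by its $L^1$ norm on the torus. By (A.3) and (A.4), one layer therefore contributes to each coefficient of $u$ at most a constant times

$$\sum_{c\text{ strong}}\frac{G_c}{vs_c}\le\Big(\sum_c\frac{G_c^2}v\Big)^{1/2}\Big(\sum_{c\text{ strong}}\frac1{vs_c^2}\Big)^{1/2}\lesssim\frac\Psi C\sqrt{\log n}\,\|g\|_2. \tag{A.5}$$

On the torus, the contribution of one layer to $e$ has squared modulus

$$\lesssim\Big(\sum_{c\text{ weak}}\phi_cG_c\Big)^2\lesssim\sum_{c\text{ weak}}\phi_cG_c^2.$$

Its squared $\ell_2$ norm is thus $\lesssim\sum_{c\text{ weak}}G_c^2/v$.

Suppose the coefficients of $g$ are independent, each standard normal or zero. Lemma A.1(c) gives $\mathbb EG_c^2\lesssim v$. Using (A.3) and (A.5), and summing over layers by the triangle inequality,

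$$\mathbb E\|e\|_2^2\lesssim(\log n)^{2d}\Psi,\qquad\max_{j,x}\mathbb E|u_j(x)|^2\lesssim(\log n)^{2d+1}\Psi^2/C^2. \tag{A.6}$$

Now let $g=y-\theta_0$. Partition $Z$ into $O(1)$ boxes with sides at most $L$. After a reflection of the grid, which leaves $\Psi$ unchanged, the restriction of $g$ to a given box is $z^{x_0}g'$, with $g'\in\Pi_L$ and $x_{0,i}\le N/2$ for all $i$. Divide $g'$ as above and multiply by $z^{x_0}$. The degrees remain in range because $N/2+(d+1)L\le N-1$.

Undo the reflections, add over boxes and take real parts. We obtain $g=P\cdot u+e$, where $u$ is feasible and centered Gaussian, and (A.6) holds.

**The risk bound.** Let $h=\hat\theta-\theta_0$. The optimality condition for (2) gives

$$\|h\|_2^2\le\langle g,h\rangle+\lambda J(\theta_0)-\lambda J(\hat\theta).$$

If $A$ is large, then (4), (A.6) and a union bound show that $\langle P\cdot u,h\rangle\le\lambda J(h)$ with probability at least $1-n^{-2}$. On this event $\|h\|_2^2\le\|e\|_2\|h\|_2+2\lambda C$, so $\|h\|_2^2\le\|e\|_2^2+4\lambda C$.

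We always have $\|h\|_2^2\le\|g\|_2^2+2\lambda C$. By Cauchy–Schwarz, the expectation of $\|g\|_2^2$ over the exceptional event is $O(1)$. The theorem follows from (A.6). $\square$

## A.3 Lemmas A.1 and A.2

**Lemma A.1.** *Let $(r,\delta)$ be admissible, $w\in\mathbb T^d$ and $f\in\Pi_{N-1}$.*

*(a) $\|z^x\|_{rw,\delta}\lesssim\exp(-\delta\cdot x/2)$ for all $x\in Z$.*

*(b) $\int_{\mathbb T^d}\|f\|^2_{rw,\delta}\,dw\lesssim\|f\|_2^2$.*

*(c) If the coefficients of $f$ are independent and centered with variances at most $1$, then $\mathbb E\|f\|_{rw,\delta}^2\lesssim v(\delta)$.*

*Proof.* We have $\|z^x\|_{rw,\delta}=\prod_i(r_i+\delta_i/2)^{x_i}$, and $r_i+\delta_i/2\le1+A/N-\delta_i/2$ by (9). This proves (a).

Apply Cauchy–Schwarz with the weights $(2/3)^{|\alpha|}$, and then Parseval's identity, to get

$$\|f\|^2_{rw,\delta}\lesssim\int_{\mathbb T^d}|f(rw+3\delta w'/4)|^2\,dw'.$$

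The $i$th coordinate of the argument has modulus at most $1+A/N-\delta_i/4$. When $w$ and $w'$ are both uniform, the law of the argument is invariant under coordinate rotations. Distinct monomials are then orthogonal, and each is bounded by a constant, which proves (b). In (c), the expectation of the integrand is $\lesssim\sum_x\exp(-\delta\cdot x/2)\lesssim v(\delta)$. $\square$

**Lemma A.2.** *Suppose that for every cell $c=(I,a)$, the polynomial $H_c\in\Pi_L$ satisfies $\|H_c\|_{\mathbb T}\lesssim1$ and $|H_c^{[I]}|\gtrsim1$ on $D_c$. Then there are linear maps $T_c:\Pi_L\to\Pi_{dL}$ such that*

$$g=\sum_cH_c\,T_cg,\qquad\|T_cg\|_{\mathbb T}\lesssim\sup_{D_c}|g^{[I]}|\qquad\text{for all }g\in\Pi_L.$$

*Proof.* **A partition of unity.** In one variable, extend $\delta_N$ by $\delta_N(t)=\delta_N(1/t)$ for $|t|>1$. Fix a smooth $\varphi\ge0$ supported in the open unit disc and equal to $1$ for $|t|\le1/2$. Put $\varphi_a(t)=\varphi((t-a)/(\eta\delta_N(a)))$.

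The functions $\varphi_a(t)$ and $\varphi_a(1/t)$, for $a\in\mathcal A$, have bounded overlap and sum to at least $1$. Divide each by their sum and take products over coordinates. This gives a smooth partition of unity $(\chi_c)$ on $\mathbb C^d$, with $\zeta^{[I]}\in D_c$ on the support of $\chi_c$. Writing $\bar\partial_j=\partial/\partial\bar\zeta_j$, we have

$$\sum_c|\bar\partial_j\chi_c(\zeta)|\lesssim\delta_N(\zeta_j)^{-1}(1+|\zeta_j|)^{-2}. \tag{A.7}$$

Let $\Omega(\zeta)=\prod_i\max(1,|\zeta_i|)^L$. The maximum principle gives $|f(\zeta)|\le\Omega(\zeta)\|f\|_{\mathbb T}$ for $f\in\Pi_L$. Coordinates of points in $D_c$ have modulus at most $1+1/N$, so

$$|f(\zeta)|\asymp\Omega(\zeta)\,|f^{[I]}(\zeta^{[I]})|\quad\text{on }\operatorname{supp}\chi_c. \tag{A.8}$$

In particular, $|H_c|\asymp\Omega$ on that support.

**The kernel.** Fix $z\in\mathbb T^d$, and define

$$\begin{aligned}
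X_{c,i}(\zeta)&=\frac{H_c(z_1,\dots,z_i,\zeta_{i+1},\dots,\zeta_d)-H_c(z_1,\dots,z_{i-1},\zeta_i,\dots,\zeta_d)}{(z_i-\zeta_i)H_c(\zeta)},\qquad X_i=\sum_c\chi_cX_{c,i},\\
W(\zeta)&=\sum_c\chi_c(\zeta)\frac{H_c(z)}{H_c(\zeta)}=1+\sum_i(z_i-\zeta_i)X_i(\zeta).
\end{aligned}$$

Each $X_{c,i}$ is holomorphic in $\zeta$ near $\operatorname{supp}\chi_c$, and belongs to $\Pi_L$ as a function of $z$.

Both terms of its numerator are $O(\Omega(\zeta))$, so $|X_{c,i}|\lesssim1/|z_i-\zeta_i|$ on the support. If $|z_i-\zeta_i|\le1/N$, then Cauchy's estimate on discs of radius $1/N$ gives $|X_{c,i}|\lesssim N$. Together these imply

$$|X_{c,i}|\lesssim\delta_N(\zeta_i)^{-1}(1+|\zeta_i|)^{-1}.$$

Let $K_k=\det(\bar\partial_jX_i)_{i,j\le k}$, with $K_0=1$. Since $\bar\partial_jX_i=\sum_cX_{c,i}\bar\partial_j\chi_c$, inequality (A.7) gives

$$|K_d(\zeta)|\lesssim\prod_i\delta_N(\zeta_i)^{-2}(1+|\zeta_i|)^{-3},\qquad\text{and hence}\qquad\int_{\mathbb C^d}\chi_c|K_d|\lesssim1. \tag{A.9}$$

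Indeed, in each coordinate, either the support has area $O(\delta_N(a_i)^2)$, or $\delta_N(a_i)\asymp1$ and we use the integrability of $(1+|\zeta_i|)^{-3}$.

**The reproducing identity.** We claim that

$$g(z)=\frac{(d+1)!}{\pi^d}\int_{\mathbb C^d}g(\zeta)W(\zeta)K_d(\zeta), \tag{A.10}$$

with respect to Lebesgue measure. This is a formula of the type in [2, 3], and we verify it directly. For $0\le k\le d$, set $\zeta_i=z_i$ for $i>k$, and define

$$S_k=\frac{(d+1)!}{(d+1-k)!\,\pi^k}\int_{\mathbb C^k}gW^{d+1-k}K_k.$$

Then $S_0=g(z)$, so it suffices to show $S_k=S_{k-1}$.

Put $p=d+2-k\ge2$. Let $A_1,\dots,A_k$ be the cofactors of the last row of the matrix defining $K_k$. Then $A_k=K_{k-1}$, and $\sum_j\bar\partial_jA_j=0$ because mixed derivatives commute. On the present slice, $\bar\partial_jW=\sum_{i\le k}(z_i-\zeta_i)\bar\partial_jX_i$. Since $g$ is holomorphic, it follows that

$$\sum_{j\le k}\bar\partial_j(gW^pA_j)=p\,(z_k-\zeta_k)\,gW^{p-1}K_k.$$

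For fixed $N$, the functions $W$ and $\bar\partial_jW$ are $O(1/\Omega)$, the function $g$ is $O(\Omega)$, and $A_j$ and $\bar\partial_jA_j$ are bounded. So $gW^pA_j$ and its $\bar\partial_j$ derivative are $O(1/\Omega)$. As $L\ge3$, Fubini's theorem applies and there are no boundary terms at infinity.

Divide the last display by $z_k-\zeta_k$ and integrate. The terms with $j<k$ vanish on integrating in $\zeta_j$. For $j=k$, use the Cauchy–Pompeiu formula $\int_{\mathbb C}\bar\partial F(t)/(z_k-t)=\pi F(z_k)$. The result is

$$p\int_{\mathbb C^k}gW^{p-1}K_k=\pi\int_{\mathbb C^{k-1}}gW^pK_{k-1},$$

which says $S_k=S_{k-1}$. This proves (A.10).

Finally, set

$$T_cg(z)=\frac{(d+1)!}{\pi^d}\int_{\mathbb C^d}\chi_c(\zeta)\frac{g(\zeta)}{H_c(\zeta)}K_d(\zeta).$$

This belongs to $\Pi_{dL}$, since $K_d$ does as a function of $z$. By (A.10), $g=\sum_cH_cT_cg$ on the torus, and hence as polynomials. The bound on $T_cg$ follows from (A.8) and (A.9). $\square$

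## A.4 Proof of Lemma 2

Reflections preserve the minimax risk, so take $I=\emptyset$. Write $E=E(r,\delta,\tau)$, and assume $\rho>0$.

**Weakly penalized waves.** Fix $w\in E$, and equip $\mathbb C[z]^{1+m}$ with the norm $\|\cdot\|_{rw,\delta}$, summed over components. By Lemma 1, the point $(1,0)$ is at distance at least $1$ from the subspace $\{(P\cdot Q,\tau Q):Q\in\mathcal M\}$. The Hahn–Banach theorem gives a functional $\Lambda$ of norm at most $1$ that vanishes on this subspace and has $\Lambda(1,0)=1$.

Define complex arrays $\theta_w,\psi_w$ by $\langle\theta_w,f\rangle=\Lambda(f,0)$ for $f\in\Pi_{N-1}$, and $\langle\psi_w,u\rangle=-\tau\Lambda(0,u)$ for $u\in\Pi_{N-1-b}^m$. They satisfy

$$\begin{gathered}
\langle\theta_w,1\rangle=1,\qquad|\langle\theta_w,f\rangle|\le\|f\|_{rw,\delta},\qquad|\psi_{w,j}(x)|\le\tau\|z^x\|_{rw,\delta},\\
\langle\theta_w,P\cdot u\rangle=\langle\psi_w,u\rangle\quad\text{for all feasible }u.
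\end{gathered} \tag{A.11}$$

These conditions define a nonempty compact convex set that depends semialgebraically on $w$. Taking its element of least Euclidean norm makes $(\theta_w,\psi_w)$ measurable in $w$.

By (9), $\|z_i\bar w_i-1\|_{rw,\delta}\le3\delta_i/2$. So whenever $\delta\cdot x\le1/4$,

$$\|(z\bar w)^x-1\|_{rw,\delta}\le\exp(3/8)-1<1/2,$$

and (A.11) gives $|\theta_w(x)|\ge1/2$. There are at least $v/(4d)^d$ such $x\in Z$. Hence $\|\theta_w\|_2^2\gtrsim v$.

**The prior.** Let $(X,Y)$ be a real centered Gaussian vector with covariance $\operatorname{Re}\int_E(\theta_w,\psi_w)(\theta_w,\psi_w)^*\,dw$. Then $\mathbb E\|X\|_2^2\gtrsim v\rho$. By (A.11) and Lemma A.1(b), the covariance of $X$ has operator norm $O(1)$.

Almost surely, $\langle X,P\cdot u\rangle=\langle Y,u\rangle$ for all feasible $u$. So (4) and Lemma A.1(a) give

$$\mathbb EJ(X)\lesssim\mathbb E\|Y\|_1\lesssim\tau\sqrt\rho\sum_x\exp(-\delta\cdot x/2)\lesssim\tau v\sqrt\rho.$$

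Let $M$ be a large absolute constant, and put $X'=c_1\min\{1,C/(\tau v\sqrt\rho)\}X$. Choose the constant $c_1$ so that $X'$ has covariance at most the identity and $\mathbb EJ(X')\le C/M$. Then

$$T:=\mathbb E\|X'\|_2^2\gtrsim\min\{v\rho,\ C^2/(\tau^2v)\}.$$

If $\mu_i\le1$ are the eigenvalues of this covariance, the Bayes risk under the prior $X'$ in squared $\ell_2$ loss is $\sum_i\mu_i/(1+\mu_i)\ge T/2$.

Let $F=\{\theta:J(\theta)\le C,\ \|\theta\|_2\le M\sqrt T\}$. The moments of a Gaussian seminorm are equivalent, so Markov's inequality gives $\mathbb P(X'\notin F)=O(M^{-8})$, with an absolute constant.

Project an arbitrary estimator onto $F$, which cannot increase its loss on $F$. By Cauchy–Schwarz, the event $X'\notin F$ contributes $O(M^2T\cdot M^{-4})\le T/4$ to the Bayes risk of the projection. The worst-case squared $\ell_2$ risk of the original estimator on $F$ is therefore at least $T/4$. $\square$

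## A.5 Proof of Theorem 2

We use Lemmas A.3 and A.4 from the next section, and the following definition. An arc of width $a\in(0,1]$ is a set $\{w\in\mathbb T:|w-w_0|\le a\}$ with $w_0\in\mathbb T$. A subset of $\mathbb T$ *contains an $a$-box* if it contains such an arc. For $E\subset\mathbb T^d$, let $E_{a_d}\subset\mathbb T^{d-1}$ be the set of points whose fiber in $E$ contains an arc of width $a_d$. We say $E$ contains an $(a_1,\dots,a_d)$-box if $E_{a_d}$ contains an $(a_1,\dots,a_{d-1})$-box.

**The exponent.** Let $S$ consist of all $(\epsilon,\delta,\tau,a)$, with $\epsilon,\tau>0$ and $\delta,a\in(0,1]^d$, for which there are $I$ and $r\in[0,1]^d$ such that

$$0\le\delta_i-(1-r_i)\le\epsilon\ \text{ for all }i,\qquad E^{[I]}(r,\delta,\tau)\text{ contains an }a\text{-box}. \tag{A.12}$$

This is a first-order condition, so $S$ is semialgebraic. It does not depend on $N$, and it is nonempty by (6).

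Let $\Gamma$ be the union of cones given by Lemma A.4, and put $S^*=\exp\Gamma$. Every point of $S$ is within a constant factor $A$, coordinatewise, of a point of $S^*$, and conversely. The set $S^*$ is closed under raising all coordinates to a common positive power. In particular, $a_i\le1$ on $S^*$.

Write $\alpha=\prod_ia_i$. For real $N>1$, define

$$\Psi^*(N,C)=1\vee\sup_{(\epsilon,\delta,\tau,a)\in S^*,\ \epsilon\le1/N}\min\Big\{\alpha\prod_i\min(N,\delta_i^{-1}),\ \frac{C\sqrt\alpha}\tau\Big\}.$$

Regard $\log\Psi^*$ as a function of $(\log N,\log C)$. It is positively homogeneous and lies in $[0,d\log N]$. It is nondecreasing and 1-Lipschitz in $\log C$. By Fourier–Motzkin elimination, it is piecewise linear with finitely many rational pieces.

Thus $\Psi^*(N,n^t)=n^{\kappa(t)}$, for a function $\kappa$ with the stated properties. Being continuous with finitely many linear pieces, $\log\Psi^*$ is also Lipschitz in $\log N$. Hence $\Psi^*(N/A,C)\asymp\Psi^*(N,C)$.

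**The first inequality.** Consider a term of (8) with $v\rho\ge1$, so that $\rho\ge1/n$. By Lemma A.3, the set $E^{[I]}(r,\delta_N(r),\tau)$ contains an $a$-box with $\alpha\gtrsim\rho/(\log n)^{d-1}$. Then $(1/N,\delta_N(r),\tau,a)\in S$, and a nearby point of $S^*$ enters the supremum for $\Psi^*(N/A,C)$. It follows that $\Psi_N(C)\lesssim(\log n)^{d-1}\Psi^*(N,C)$.

**The second inequality.** Fix $(\epsilon,\delta,\tau,a)\in S^*$ with $\epsilon\le1/N$. For $h\ge1$, put $v_h=\prod_i\min(N,\delta_i^{-h})$. We must show that

$$1+nR\gtrsim\min\{v_1\alpha,\ C\sqrt\alpha/\tau\}. \tag{A.13}$$

Suppose first that $\sqrt\alpha\le\tau$. The right side is then at most $\min(n,C)$. Since $J(\theta)\lesssim\|\theta\|_1$, the class contains a coordinate cube $[-1,1]^k$ with $k=\min(n,\lfloor c_2C\rfloor)$, for a constant $c_2>0$. This cube gives $nR\gtrsim k$, and (A.13) follows.

Now suppose that $\sqrt\alpha>\tau$, so that $\tau<1$. For each $h\ge1$, the point $(\epsilon^h,\delta^h,\tau^h,a^h)$ lies in $S^*$. It is therefore within a factor $A$ of some $(\epsilon',\delta',\tau',a')\in S$. Let $I,r$ witness (A.12) for that point, and put $\delta_i''=\max(\delta'_i,1/N)$.

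Because $\epsilon'\le A/N$, the pair $(r,\delta'')$ is admissible. Also $v(\delta'')\asymp v_h$. The strength is nonincreasing in $\delta$, so Lemma A.3 gives

$$|E^{[I]}(r,\delta'',\tau')|\ge|E^{[I]}(r,\delta',\tau')|\gtrsim\alpha^h.$$

Lemma 2 now yields, with a constant independent of $h$,

$$nR\gtrsim\min\{X_h,Y_h\},\qquad X_h=v_h\alpha^h,\qquad Y_h=\frac{C^2}{\tau^{2h}v_h}.$$

If $X_1\le Y_1$, take $h=1$. Otherwise, note that $X_h\le n$ and $Y_h\to\infty$. By continuity, there is an $h>1$ with $X_h=Y_h$. For this $h$,

$$nR\gtrsim\sqrt{X_hY_h}=C\big(\sqrt\alpha/\tau\big)^h\ge C\sqrt\alpha/\tau.$$

This proves (A.13). $\square$

## A.6 Lemmas A.3 and A.4

**Lemma A.3.** *Let $E$ range over a fixed semialgebraic family of subsets of $\mathbb T^d$. If $E$ contains an $a$-box, then $|E|\gtrsim\prod_ia_i$. If $|E|=\rho>0$, then $E$ contains an $a$-box with $\prod_ia_i\gtrsim\rho/\log^{d-1}(2/\rho)$.*

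*Proof.* The first claim follows from Fubini's theorem.

For the second, recall that the members of a semialgebraic family have a bounded number of connected components. A fiber of measure $\mu>0$ therefore contains an arc of width $\gtrsim\mu$. This settles $d=1$. For $d>1$ it gives

$$\rho\lesssim\sum_{k\ge0}2^{-k}|E_{2^{-k}}|.$$

Terms with $2^{-k}$ below a small multiple of $\rho$ can be absorbed into the left side. So some $k$ has $2^{-k}|E_{2^{-k}}|\gtrsim\rho/\log(2/\rho)$, and then $\log(2/|E_{2^{-k}}|)\lesssim\log(2/\rho)$. The sets $E_{a_d}$ form a semialgebraic family, and induction completes the proof. $\square$

**Lemma A.4.** *If $S\subset(0,\infty)^k$ is nonempty and semialgebraic, then its coordinatewise logarithm is at finite Hausdorff distance from a finite union of closed rational polyhedral cones.*

*Proof.* Let $X$ be the Zariski closure of $S$ in $(\mathbb P^1)^k$. We induct on $\dim X$. By taking finite unions, we may assume that $X$ is irreducible. In dimension zero, use the cone $\{0\}$.

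Let $f_1,\dots,f_l$ be the coordinate functions, together with those polynomials in a quantifier-free description of $S$ that do not vanish identically on $X$. Hironaka's theorem [14] gives a smooth projective real variety $Y$, a birational morphism $\pi:Y\to X$, and a simple normal crossing divisor on $Y$, such that:

- the divisor contains all zeros and poles of the $f_i\circ\pi$;
- outside the divisor, $\pi$ is an isomorphism onto a Zariski open subset of $X$.

The real locus of $Y$ is compact. Cover it by finitely many analytic coordinate cubes $(-1,1)^p$ in which the divisor is $\{y_1\cdots y_{p'}=0\}$. The cubes can be chosen so that each $f_i\circ\pi$ is a Laurent monomial in $y_1,\dots,y_{p'}$ times a continuous function whose modulus is bounded above and away from zero.

On each connected component of a cube minus the divisor, all the $f_i\circ\pi$ have constant sign. The component therefore maps either into $S$ or into its complement. In the first case, $\log\pi(y)$ is an integer linear function of $(\log|y_1|,\dots,\log|y_{p'}|)$ plus a bounded term. This vector ranges over all of $(-\infty,0)^{p'}$, so the logarithmic image is at finite Hausdorff distance from a rational polyhedral cone.

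The rest of $S$ lies in a proper subvariety of $X$, and is covered by the induction hypothesis. $\square$

## A.7 Proof of Corollary 1

By Theorems 1 and 2, $1+nR\approx\Psi_N(C)$. Put

$$\Phi=\sup_{\tau>0}\min\{nV(\tau),\ C\sqrt{V(\tau)}/\tau\}.$$

Values $\tau\ge1$ contribute a quantity of order $C$. Among smaller $\tau$, only those with $V(\tau)\ge1/n$ affect the order of $1+\Phi$, and for these $V(\tau)\approx\tau^\gamma$. If $\gamma\ge2$, they contribute $\lessapprox C$. If $\gamma<2$, the two terms balance at $\tau^{1+\gamma/2}=C/n$. In all cases, $1+\Phi\approx1+n(C/n)^\beta$.

Taking $r=(1,\dots,1)$ in (8) and using (6) gives $\Psi_N(C)\gtrsim1+\Phi$, which is the lower bound.

For the upper bound, fix $r$ and let $\delta=\delta_N(r)$. Reflections do not change $V$, so take $I=\emptyset$. Let $\mathcal X_i$ be the set of $w$ such that $\delta_i|\partial_iF(rw)|>|F(rw)|$ for some derivative $F=\partial^\alpha P_j$, including $\alpha=0$.

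With the other coordinates fixed, $\partial_iF/F$ is a sum of at most $b$ terms of the form $1/(z_i-\text{root})$. The inequality thus forces $r_iw_i$ to lie within $b\delta_i$ of a root. Hence every section of $\mathcal X_i$ in direction $i$ has measure $O(\delta_i)$. (When $r_i<1/2$ this is trivial, since then $\delta_i>1/2$.)

Outside $\bigcup_i\mathcal X_i$, we have $\delta^\alpha|\partial^\alpha P_j(rw)|\le|P_j(rw)|$ for all $\alpha$ and $j$. Then (7) and Taylor expansion give $s(rw,\delta)\ge|P(rw)|\ge|P(w)|/A_2$, with $A_2=(b+1)^d$. Therefore

$$E(r,\delta,\tau)\subset\{w:|P(w)|<A_2\tau\}\cup\bigcup_i\mathcal X_i. \tag{A.14}$$

So either $\rho\lesssim V(A_2\tau)$, and the term in (8) is $O(\Phi)$, or $\rho\lesssim\sum_i\delta_i$, and $v\rho\lesssim N^{d-1}$. This proves the upper bound.

If the symbols share a nonconstant factor, then every $P\cdot u$ is a multiple of it. Such multiples have codimension at least $N^{d-1}$ in $\Pi_{N-1}$. By (4), $J$ vanishes on a subspace of at least that dimension, so $R\ge n^{-1/d}$.

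Finally, suppose that for every reflection the symbols include $\pm(z_i-1)^p$ for all $i$. Put $\omega=\max(\tau^{1/p},1/N)$. If $|r_iw_i-1|>\omega$, then $|r_iw_i-1|\ge\delta_i$, and (7) gives $s(rw,\delta)>\tau$. Thus

$$w\in E(r,\delta,\tau)\quad\Longrightarrow\quad\delta_i\le\omega\ \text{ and }\ |w_i-1|\le2\omega\ \text{ for all }i. \tag{A.15}$$

It follows that $\rho\lesssim\omega^d$, and so

$$\Psi_N(C)\lesssim1+C+\sup_{\omega\le1}\min\{n\omega^d,\ C\omega^{d/2-p}\}.$$

For KTF we have $p=k+1$ and $\gamma=d/p$, so this is $O(1+n(C/n)^\beta)$. $\square$

## A.8 Proof of Corollary 2

The symbols are $z_2(z_1-1)^2+z_1(z_2-1)^2$, $(z_1-1)^p$ and $(z_2-1)^p$, together with their translates within the patch. This family is invariant under reflections, up to sign. It has $\gamma=1$ and $\beta=2/3$. The penalty vanishes on constants, so $nR\approx\Psi_N(C)$.

**Upper bound.** The first set in (A.14) contributes $O(\Phi)$ to (8). By (A.15), the rest of $E(r,\delta,\tau)$ has measure $\lesssim(\delta_1+\delta_2)\omega\lesssim\omega^2$. If $\omega=1/N$, it contributes $O(1)$. Otherwise $\tau=\omega^p$, and it contributes at most a constant times

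$$\min\{N\omega,\ C\omega^{1-p}\}\le N(C/N)^{1/p}.$$

**Lower bound.** The first two terms of the rate come from Corollary 1. For the third, put $\omega=(C/N)^{1/p}$. We may assume $1/N\le\omega\le c_3$ for a small constant $c_3$, since otherwise the third term is dominated by the first two. Take $r=(1,1-\omega)$, so that $\delta_N(r)=(1/N,\omega)$ and $v=N/\omega$.

The Laplacian symbol vanishes at $(\exp(\mathrm i\phi),x)$ when $(1-x)^2/x=4\sin^2(\phi/2)$. This equation has a smooth solution $x(\phi)=1-\phi+O(\phi^2)$. The condition $|x(\phi)-(1-\omega)|\le\omega/(8B)$ therefore holds on an interval of $\phi\asymp\omega$ with length $\asymp\omega$.

Take $w_1=\exp(\mathrm i\phi)$ for such a $\phi$, and take $|w_2-1|\le\omega/(8B)$. Applying (6) with $\zeta'=(w_1,x(\phi))$ gives $s(rw,\delta_N(r))\lesssim\omega^p$. So $\rho\gtrsim\omega^2$ for some $\tau\asymp\omega^p$, and

$$\Psi_N(C)\gtrsim\min\{N\omega,\ C\omega^{1-p}\}=N(C/N)^{1/p}.$$

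Dividing by $n=N^2$ completes the proof. $\square$
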